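# A Short Combinatorial Proof of the Value-Query Lower Bound for Submodular Welfare Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mirrokni, Schapira and Vondrák proved that, for every fixed $k\ge 2$ and $\beta>0$, a $(1-(1-1/k)^k+\beta)$-approximation for welfare maximization with $k$ monotone submodular players needs exponentially many value queries. We give a short proof of this theorem that covers every $k$, randomized algorithms and identical valuations.

The hard valuation comes from a simple rule. Count the items that a bundle misses in each of $k$ hidden parts, repeatedly add one to a smallest count, and subtract the product of the counts from a constant. Submodularity follows from one identity for marginal values, which replaces the smoothing and derivative estimates of the original proof.

## 1 Introduction

In a combinatorial auction, a set $M$ of $m$ items is to be divided among $k$ players. Player $i$ has a *valuation* $v_i:2^M\to\mathbb R_+$, which is always assumed to be monotone and to satisfy $v_i(\emptyset)=0$. Welfare maximization asks for disjoint bundles $S_1,\dots,S_k$ that make $\sum_i v_i(S_i)$ as large as possible. A valuation $v$ is *submodular* if the marginal value $v(S\cup\{a\})-v(S)$ of an item $a\notin S$ does not increase as $S$ grows.

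An algorithm learns about the valuations through *value queries*: it names a player $i$ and a bundle $S$, and is told $v_i(S)$. Queries may be adaptive, and computation is free. We reprove the following result of Mirrokni, Schapira and Vondrák [6, Theorem 2.1].

**Theorem:** For all fixed $k\ge2$ and $\beta>0$, an algorithm that achieves the ratio $1-(1-1/k)^k+\beta$ for $k$ players with submodular valuations must make $2^{\Omega(m)}$ value queries. This holds even if the algorithm is randomized and all players have the same valuation.

Letting $k$ grow shows that Vondrák's $(1-1/e)$-approximation [7] is optimal in this model. The separate bounds of [6] for subadditive and superadditive valuations already have short proofs, and we do not treat them.

The difficult step is to make a valuation depend only on the size of a bundle whenever the bundle is spread almost evenly over a hidden partition, while keeping it submodular. In [6] this is done by interpolating between two polynomials. That argument needs three estimates on their difference and its derivatives, a cutoff function with a logarithmic derivative, and a correction term that restores submodularity. Vondrák's symmetry gap theorem [8] extends this analytic method to general symmetric instances.

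More explicit constructions are known for related statements. Li, Liu and Vondrák [5, Lemma 2.3] give a simple instance for the threshold $1-1/e$ under a cardinality constraint. It uses at least $2/\varepsilon^2$ hidden parts for error $\varepsilon$, so it does not give the sharp constant for a fixed number of parts. Chen [1] obtains the threshold for monotone $k$-submodular maximization, a different problem, from a two-variable function with a one-sided cutoff, verified through its first and second derivatives.

Our proof stays on the integer lattice and uses no derivatives, cutoff function or correction term. Its one new ingredient is Lemma 2.3: a symmetric function with nonnegative, nondecreasing marginals keeps these properties if we add one to a smallest coordinate of its argument. The only outside result we need is Hoeffding's inequality [4]. The construction also hides imbalances of relative size $\Theta(\beta/k)$, compared with $k^{-1}e^{-4k^6/\beta}$ in [6], so the exponent in the query bound is polynomial in $\beta$ and $1/k$.

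The product function and the hidden-partition argument are taken from [6], which builds on Feige, Mirrokni and Vondrák [3]. For two hidden parts, the idea of evaluating a function at a point moved towards the diagonal underlies the piecewise constructions of [3] and of Dughmi and Vondrák [2]. Our rule, a discrete form of the familiar water-filling procedure, makes that idea work for any number of parts.

## 2 Value-Query Complexity for Players with a Common Submodular Valuation

We prove the theorem with an explicit bound.

**Theorem 2.1.** *Let $m\ge k\ge2$, $0<\beta\le1$ and $n=\lfloor m/k\rfloor$. Suppose that a possibly randomized algorithm makes at most $q$ value queries and achieves the ratio $1-(1-1/k)^k+\beta$ in expectation whenever $k$ players have the same submodular valuation on $m$ items. Then*

$$q\ \ge\ \frac{\beta}{3k}\exp\Big(\frac{\beta^2n}{8k^2}\Big)-k .$$

Choosing $k$ with $(1-1/k)^k\ge 1/e-\beta/2$ and applying the theorem with $\beta/2$ gives the limiting statement.

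**Corollary 2.2.** *For every fixed $\beta>0$, an algorithm that achieves the ratio $1-1/e+\beta$ for any number of players with submodular valuations must make $2^{\Omega(m)}$ value queries.*

To see the idea, split the items into $k$ equal parts and let $x_j$ be the number of items that a bundle misses in part $j$. Regard the product $x_1\cdots x_k$ as the loss of the bundle. A whole part has loss zero, whereas an evenly spread bundle of the same size has a large loss. However, the exact product is sensitive to small differences between the $x_j$, and these can reveal the partition. We therefore level the small differences before multiplying.

Let $\mathbb N=\{0,1,2,\dots\}$. We compare vectors coordinatewise and write $\mathbf e_j$ for the $j$-th unit vector. Define $T:\mathbb N^k\to\mathbb N^k$ by

$$T(\mathbf x)=\mathbf x+\mathbf e_j,\qquad\text{where $j$ is the first index at which $x_j$ is smallest.}$$

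For $F:\mathbb N^k\to\mathbb R$, put $\Delta_iF(\mathbf x)=F(\mathbf x+\mathbf e_i)-F(\mathbf x)$. Call $F$ *admissible* if it is symmetric in its $k$ arguments and

$$0\le\Delta_iF(\mathbf x)\le\Delta_iF(\mathbf y)\qquad\text{for all $i$ and all }\mathbf x\le\mathbf y .$$

The product $\Pi(\mathbf x)=x_1\cdots x_k$ is admissible, because $\Delta_i\Pi(\mathbf x)=\prod_{j\ne i}x_j$.

**Lemma 2.3.** *If $F$ is admissible, then so is $F\circ T$.*

*Proof.* The multiset of coordinates of $\mathbf x$ determines that of $T(\mathbf x)$. Hence $F\circ T$ is symmetric, and it suffices to check the inequalities for $i=k$. Write $T(\mathbf x)=\mathbf x+\mathbf e_j$.

Coordinate $j$ is still a smallest coordinate of $\mathbf x+\mathbf e_k$. This is clear if $j\ne k$. If $j=k$, the tie-breaking rule says that all other coordinates are at least $x_k+1$. Thus $T(\mathbf x+\mathbf e_k)$ is a permutation of $\mathbf x+\mathbf e_k+\mathbf e_j=T(\mathbf x)+\mathbf e_k$, and so

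$$\Delta_k(F\circ T)(\mathbf x)=(\Delta_kF)(T(\mathbf x)).$$

It is now enough to show that $\mathbf x\le\mathbf y$ implies $T(\mathbf x)\le T(\mathbf y)$. If $x_j<y_j$, then $T(\mathbf x)\le\mathbf y\le T(\mathbf y)$. If $x_j=y_j$, then $j$ is also the first smallest coordinate of $\mathbf y$, and $T$ adds $\mathbf e_j$ to both vectors. $\square$

We next set up the hidden partition. If $n<4k/\beta$, the bound in Theorem 2.1 is negative and there is nothing to prove. Otherwise we can fix a positive integer $d$ with

$$\frac{\beta n}{4k}\le d\le\frac{\beta n}{2k}.$$

Fix a set $X\subseteq M$ of $kn$ items; any remaining items will be worthless. Arrange $X$ in $n$ rows of $k$ items. Independently for each row, assign its items to the parts $X_1,\dots,X_k$ by a uniformly random bijection. Each part then has $n$ items. For a bundle $S$, let

$$x_j(S)=|X_j\setminus S|,\qquad \mathbf x(S)=(x_1(S),\dots,x_k(S)),\qquad \bar x(S)=\frac{|X\setminus S|}{k}.$$

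Call $S$ *typical* if $x_j(S)\le\bar x(S)+d$ for every $j$.

Hoeffding's inequality states that a sum $Z$ of $n$ independent $\{0,1\}$-valued variables satisfies $\Pr[Z>\mathbb EZ+d]\le e^{-2d^2/n}$. For a fixed $S$, each $x_j(S)$ is such a sum, with one term per row and with mean $\bar x(S)$. So $S$ fails to be typical with probability at most $ke^{-2d^2/n}\le ke^{-\beta^2n/(8k^2)}$.

Write $\mathrm{OPT}(v)$ for the optimal welfare when all $k$ players have valuation $v$. The theorem reduces to the following statement.

**Lemma 2.4.** *There is a submodular valuation $g$ that does not depend on the partition, and for each partition a submodular valuation $f$, such that*

- *$f(S)=g(S)$ for every typical $S$;*
- *$\mathrm{OPT}(f)\ge kn^k$;*
- *$\mathrm{OPT}(g)\le\big(1-(1-1/k)^k+2\beta/3\big)\,kn^k$.*

*Proof of Theorem 2.1 from Lemma 2.4.* Fix the coins of the algorithm and run it with every player having valuation $g$. Its queries and its $k$ output bundles form a list of at most $q+k$ sets, and this list does not depend on the partition. All these sets are typical, except with probability at most

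$$p=(q+k)\,k\,e^{-\beta^2n/(8k^2)} .$$

Suppose that they are all typical. By induction on the queries, the run on $f$ receives the same answers and returns the same allocation. That allocation has the same welfare under $f$ as under $g$, so its ratio to $\mathrm{OPT}(f)$ is at most $\mathrm{OPT}(g)/\mathrm{OPT}(f)$. In the exceptional case the ratio is at most $1$.

Averaged over the partition and the coins, the ratio on $f$ is therefore at most $1-(1-1/k)^k+2\beta/3+p$. The algorithm's guarantee holds for every partition, so $p\ge\beta/3$. This is the claimed bound on $q$. $\square$

*Proof of Lemma 2.4.* Let $P=\Pi\circ T^{kd}$, that is, apply $T$ a total of $kd$ times and multiply the coordinates. By Lemma 2.3 and induction, $P$ is admissible.

Every $s\in\mathbb N$ is, uniquely up to order, a sum of $k$ nonnegative integers that differ from one another by at most one. Let $B(s)$ be their product. Define

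$$f(S)=(n+d)^k-P(\mathbf x(S)),\qquad g(S)=(n+d)^k-B\big(|X\setminus S|+kd\big).$$

**1. Agreement on typical sets.** Let $S$ be typical. The coordinates of $\mathbf y=T^{kd}(\mathbf x(S))$ have mean $\bar x(S)+d$. Let $y_j$ be a largest one.

If coordinate $j$ was never raised, then $y_j=x_j(S)\le\bar x(S)+d$, so all coordinates of $\mathbf y$ are equal. Otherwise, just before it was last raised, it was a smallest coordinate and had value $y_j-1$. Since coordinates never decrease, they all end at $y_j-1$ or above.

In both cases the coordinates of $\mathbf y$ differ by at most one. Their sum is $|X\setminus S|+kd$, so $f(S)=g(S)$.

**2. Both functions are submodular valuations.** The empty set is typical, so $f(\emptyset)=g(\emptyset)=0$. Items outside $X$ have marginal value zero.

Under $f$, an item $a\in X_i\setminus S$ has marginal value $\Delta_iP(\mathbf x(S\cup\{a\}))$. The vector $\mathbf x(S\cup\{a\})$ can only decrease as $S$ grows. By admissibility, this marginal value is nonnegative and nonincreasing in $S$.

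The same holds for $g$. Indeed, $B(s+1)-B(s)$ is the product of the $k-1$ largest summands of $s$, which is nonnegative and nondecreasing in $s$.

**3. The optimum of $f$.** Give $X_i$ to player $i$. The vector $\mathbf x(X_i)$ has $0$ in position $i$ and $n$ elsewhere. As $kd\le n$, all $kd$ steps raise coordinate $i$. By the binomial theorem,

$$f(X_i)=(n+d)^k-kd\,n^{k-1}\ge n^k .$$

**4. The optimum of $g$.** Each factor of $B(|X\setminus S|+kd)$ is at least $\bar x(S)+d-1\ge\bar x(S)$. Hence $g(S)\le(n+d)^k-\bar x(S)^k$. For disjoint $S_1,\dots,S_k$, the numbers $\bar x(S_i)$ have average at least $n(1-1/k)$. Since $z^k$ is convex and increasing for $z\ge0$,

$$\frac1{kn^k}\sum_{i=1}^k g(S_i)\ \le\ \Big(1+\frac dn\Big)^k-\Big(1-\frac1k\Big)^k .$$

Finally, $(1+d/n)^k\le e^{\beta/2}\le1+2\beta/3$. The last inequality holds for $0\le\beta\le1$ by convexity, because $e^{1/2}<5/3$. $\square$

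**Remark 2.5.** The runs on $f$ and on $g$ coincide except with probability at most $p$. For fixed $k$ and $\beta$, exponentially many queries are therefore also needed to reach the stated ratio with constant probability, or to estimate the optimal welfare within that ratio with probability $2/3$.

## 3 Open Questions

The proof suggests two questions.

- The exponent in Theorem 2.1 has order $\beta^2m/k^3$. What is the correct dependence on $\beta$ and $k$?
- Lemma 2.3 uses invariance under all permutations of the coordinates. Is there a comparably short discrete proof of the symmetry gap theorem [8] for an arbitrary symmetry group?
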